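# An action-based reinforcement process leading to extensive-form correlated equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under cumulative proportional reinforcement (CPR), the probability of an action is proportional to the payoff it has accumulated. We replace this total by the geometric mean of the slightly perturbed totals over the last 1, 2, 4, 8, … visits to the information set. The same rule runs separately at each information set and uses only the actions and payoffs observed on its own visits. In every finite game with perfect recall and positive payoffs, and against any opponents, it almost surely has asymptotically no regret against any deviation that depends only on the actions drawn along the way. If all players use it, the empirical distribution of play converges almost surely to the set of extensive-form correlated equilibria. In generic perfect information games without chance moves, play still converges to the subgame perfect equilibrium. No action-based rule can extend the regret guarantee to deviations that consult one more information set.

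**Key Words:** learning, reinforcement, imperfect information, regret, extensive-form correlated equilibrium.

## 1 Introduction

Laslier and Walliser (2005, henceforth LW) took the CPR rule, which Laslier, Topol and Walliser (2001) had applied to strategies, and applied it to the actions available at each node of a game tree. They proved convergence to the subgame perfect path in generic games of perfect information. Such an *action-based* rule asks very little of a player. She needs no picture of the tree, and what she does in one situation depends only on what happened when she was in that situation before. One would like to know how much rationality this kind of learning can produce in general games, where backward induction is unavailable.

This paper considers all finite games with perfect recall and strictly positive payoffs. The decision rule of CPR is kept, and its valuation rule is replaced by a geometric mean of cumulative payoffs over many horizons. The main result (Theorem 2) is that, against arbitrary opponents, the player has asymptotically no regret for any *behavioral deviation*. Such a deviation may change any number of her moves, in the light of all the actions she has drawn so far along the path. When all players use the rule, the empirical distribution of play therefore approaches the extensive-form correlated equilibria (EFCE) of von Stengel and Forges (2008). The conclusion of LW is preserved in their class of games (Theorem 3). Conversely, no action-based rule can guarantee the absence of regret once a deviation may consult a single information set off the path (Theorem 1), although strategy-based rules can.

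Two kinds of convergence should be kept apart. Theorem 3 concerns current choice probabilities. The equilibrium result for general games concerns empirical frequencies, and its limit is a set. The bound obtained on average regret, of order $1/\ln\ln T$, is very slow. Nothing is claimed here about the unmodified CPR rule.

In normal form games, reinforcement leading to correlated equilibrium is due to Hart and Mas-Colell (2001). In extensive form games, Celli, Marchesi, Farina and Gatti (2020) gave no-regret dynamics for EFCE, Morrill et al. (2021) treated behavioral deviations, and Song, Mei and Bai (2022) treated learning from realized paths. These procedures are much faster than ours. They are not action-based, since the update at one information set uses probabilities computed at others. Liu, Farina and Ozdaglar (2024) avoid weighting by reach probabilities in zero-sum self-play, but their step sizes depend on depth and regularization terms are passed along the path. The rules of Jehiel and Samet (2005) and Pak and Xu (2016) are analyzed under perfect information. Placing an arbitrary no-regret rule at each decision point is not enough, even in zero-sum games (Kovařík and Lisý, 2020). To our knowledge, no action-based rule was known to lead to EFCE.

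The difficulty is that the sample seen at an information set is selected by the player's own earlier moves, with probabilities that are unknown there. Cumulative payoffs correct this bias over any fixed block of periods, because the payoff entering an information set is the sum of the payoffs credited to its actions. This is related to the reading of proportional reinforcement as an EM step by Dayan and Hinton (1997). The geometric mean then carries the correction from blocks to current play, because at most time scales the recent past resembles the surrounding block. We take this last principle from Drucker (2013). Dagan et al. (2024) and Peng and Rubinstein (2024) also average over time scales to control swap regret, using mixtures of complete strategies.

## 2 Game and learning assumptions

The stage game is a finite tree with any number of players, chance moves, and perfect recall. Payoffs lie in $[\underline u,\bar u]$, with $\underline u>0$. Ties are allowed.

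Fix a player. Call $A(I)$ the set of actions at her information set $I$; actions at different information sets are regarded as distinct. She has at most $K$ actions at each information set and at most $d$ moves on each path. By perfect recall, her information sets *preceding* $I$, and the actions she took there, are the same for all nodes of $I$. A strategy $s$ specifies an action $s(I)$ for each $I$. Call $\omega$ a profile of pure strategies of the other players and of chance, and $u(s,\omega)$ her payoff.

The game is repeated. At period $t$ she holds a behavioral strategy $p_t$, and an action $s_t(I)$ is drawn from it independently at each $I$. Draws at unreached information sets have no effect on play and serve only to define regret. The profile $\omega_t$ may depend in any way on earlier periods; given these, it is independent of $s_t$. Call $z_t$ the resulting path and $u_t=u(s_t,\omega_t)$.

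The *record* of $I$ lists, for each past visit to $I$, the action taken there and the final payoff. A learning rule is **action-based** if the probabilities used at $I$ depend only on the record of $I$.

The **g-CPR** ("geometric CPR") rule is action-based. At the first visit to $I$ the choice is uniform. At a visit preceded by $n\ge1$ others, put
$$\varepsilon_n=\frac1{\ln\ln(n+16)},\qquad H_n=\lfloor\log_2 n\rfloor .$$
The rule has two parts:

- **Valuation rule.** For $h=0,\dots,H_n$, let $v_h(a)$ be $\varepsilon_n2^h$ plus the total payoff obtained with action $a$ during the last $2^h$ visits to $I$. The index of $a$ is
$$v(a)=\Big(\prod_{h=0}^{H_n}v_h(a)\Big)^{1/(H_n+1)}.$$
- **Decision rule.** Action $a\in A(I)$ is drawn with probability proportional to $v(a)$.

No parameter depends on the game, on the position of $I$ in the tree, or on the length of play.

A *deviation* is a map $\varphi$ from the player's strategies to her strategies. Its regret is
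$$R_T(\varphi)=\sum_{t=1}^T\big[u(\varphi(s_t),\omega_t)-u_t\big].$$
It is **behavioral** if $\varphi(s)(I)$ depends only on the values of $s$ at $I$ and at the information sets preceding $I$. Constant maps are examples. So are instructions such as "whenever $b$ is drawn at $I$, follow another plan from there on".

Suppose that a mediator draws a strategy profile from a distribution $\mu$ and reveals each recommended action only when its information set is reached. A player's possible responses are exactly her behavioral deviations. The distribution $\mu$ is an **EFCE** if no player can raise her expected payoff by one of them.

## 3 Action-based vs strategy-based regret

A player who learns over complete strategies can make her expected regret at most $o(T)$ for every deviation, while observing only her own payoffs (Blum and Mansour, 2007). This section shows that action-based learning cannot do so.

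Consider the following guessing game. An opponent chooses $i\in\{1,2\}$ and a state $\theta\in\{0,1\}$. The player observes only $i$, so she has two information sets $I_1$ and $I_2$. She guesses the state or passes, with these payoffs:

| | $\theta=0$ | $\theta=1$ |
|---|---|---|
| guess 0 | 4 | 1 |
| guess 1 | 1 | 4 |
| pass | 3 | 3 |

Any deviation in this game consults at most one information set off the path.

**Theorem 1** *For every action-based rule in the guessing game, even one designed for that game, there are a fixed sequence of opponent's moves and a deviation $\varphi$ such that*
$$\limsup_{T\to\infty}\ \mathbb E R_T(\varphi)/T\ \ge\ 1/78 .$$

**Proof.** Consider $I_i$ alone, and build a deterministic sequence of states in phases $k=1,2,\dots$ In phase $k$ the state is $\theta_k=k \bmod 2$. The phase lasts as long as the unconditional probability that the next draw at $I_i$ is "guess $\theta_k$" is below $5/6$. Every phase after the first is nonempty.

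If some phase never ends, let the opponent always choose this $i$ and follow this sequence. In that phase, the constant deviation "guess $\theta_k$" gains at least $1/6$ per period in expectation, and the theorem holds.

Otherwise, let $L_i(k)$ be the total length of the first $k$ phases of $I_i$. After relabelling, $L_2(k)\le L_1(k)$ for infinitely many $k$. For $k=1,2,\dots$ in turn, the opponent plays phase $k$ of $I_2$ and then phase $k$ of $I_1$. Each record evolves as it did in isolation, and the two records are independent.

At any visit to $I_1$, the draw at $I_2$ is therefore the correct guess with probability at least $5/6$. The draw at $I_1$ is independent of it. It is a wrong guess with some probability $e$ and a pass with some probability $f$, where $e+f>1/6$. Consider two deviations that change only the action at $I_1$:

- $\varphi_1$ passes if the two draws are opposite guesses. Its expected gain at this visit is at least $2\cdot\frac56e-\frac16$.
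- $\varphi_2$ copies the draw at $I_2$ if the draw at $I_1$ is a pass. Its expected gain is at least $f(\frac56-\frac26)=f/2$.

Three times the first gain plus ten times the second is at least $5(e+f)-\frac12>\frac13$. For infinitely many $T$, at least half of the first $T$ periods are visits to $I_1$. For those $T$,
$$3\,\mathbb ER_T(\varphi_1)+10\,\mathbb ER_T(\varphi_2)\ge T/6 .$$
One of the two deviations thus has expected regret at least $T/78$ infinitely often. **QED**

Since $R_T/T$ is bounded, Fatou's lemma gives $\limsup R_T(\varphi)/T>0$ with positive probability. The theorem concerns guarantees against arbitrary opponents, and does not restrict what may happen in self-play.

## 4 Convergence results

Fix an information set $I^*$ of the player and a behavioral deviation $\varphi$ that changes nothing at the information sets preceding $I^*$. In the two lemmas, only periods in which $I^*$ is reached are counted, and they are relabelled $1,2,\dots$ In these periods the draws preceding $I^*$ always have the same values. Hence only $I^*$ and the information sets following it need be considered. By perfect recall, they are visited in no other period. The letter $C$ denotes constants that depend only on the game.

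Let a path $z$ meet the player's information sets $I_1=I^*,I_2,\dots,I_k$, with actions $a_1,\dots,a_k$. Since $\varphi$ is behavioral, whether it prescribes these actions depends only on the draws $b_1,\dots,b_k$ at these same information sets. Call $D(z)$ the set of sequences $(b_1,\dots,b_k)$ for which it does. For positive weights $m(a)$ on actions, define
$$\Lambda(m,z)=\sum_{b\in D(z)}\ \prod_{j=1}^k\frac{m(b_j)}{m(a_j)} .$$
This function has three properties.

(a) It is unchanged when all the weights at one information set are multiplied by the same number.

(b) It is convex in the variables $\ln m(a)$, being a sum of exponentials of linear forms.

(c) If $s$ is drawn from a completely mixed behavioral strategy $q$, then $\varphi(s)$ prescribes $a_1,\dots,a_k$ with probability $\Lambda(q,z)\prod_jq(a_j)$.

Let $\varepsilon>0$ and let $B$ be a finite set of periods. Call $N_B(I)$ the number of visits to $I$ in $B$, and $w_B(a)$ the total payoff of the periods of $B$ in which $a$ was played. For $a\in A(I)$, put
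$$m_B(a)=\varepsilon+w_B(a)/N_B(I),$$
with $m_B(a)=\varepsilon$ if $N_B(I)=0$. The first lemma says that reweighting the payoffs of $B$ by $\Lambda(m_B,\cdot)$ can hardly increase their sum.

**Lemma 1** *For every sequence of paths,*
$$\sum_{t\in B}u_t\,\Lambda(m_B,z_t)\le(1+K\varepsilon/\underline u)^d\sum_{t\in B}u_t .$$

**Proof.** Write $w=w_B$ and $w(I)=\sum_{a\in A(I)}w(a)$. We first show that, for each pure strategy $s$,
$$\sum_{t\in B:\ z_t\text{ agrees with }s}u_t\prod_{(I,a)\text{ on }z_t}\frac{w(I)}{w(a)}\ \le\ \sum_{t\in B}u_t .\tag{1}$$
For each $I$, define $F(I)$ like the left side, using the paths that visit $I$ and agree with $s$ from $I$ on, and taking the product from $I$ on. We prove $F(I)\le w(I)$ by induction from the end of the tree.

Let $a=s(I)$. If $w(a)=0$, then $F(I)=0$. Otherwise, let $w_0$ be the total payoff of the periods of $B$ in which $a$ is the player's last move, and let $J$ range over her information sets that come next after $a$. By perfect recall, every visit to such a $J$ follows $a$, so $w_0+\sum_Jw(J)=w(a)$. Hence
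$$F(I)=\frac{w(I)}{w(a)}\Big(w_0+\sum_JF(J)\Big)\le w(I).$$
Taking $I=I^*$ gives (1).

Now let $q$ be the behavioral strategy proportional to $m_B$. At an information set visited in $B$ we have $w(I)\ge\underline uN_B(I)$, so
$$q(a)\ge\frac{w(a)}{w(I)+K\varepsilon N_B(I)}\ge\frac{w(a)}{w(I)}\,(1+K\varepsilon/\underline u)^{-1}.$$
Thus (1) remains true with $1/q(a)$ in place of $w(I)/w(a)$, once its right side is multiplied by $(1+K\varepsilon/\underline u)^d$. Apply this inequality to $\varphi(s)$, average over $s$ drawn from $q$, and use (a) and (c). **QED**

The second lemma compares the indices actually used with block weights. Fix a large $T$ and put
$$\varepsilon=\varepsilon_T,\quad H=\lfloor\log_2T\rfloor,\quad r=\lceil\log_2H\rceil,\quad \mathcal H=\{r,\dots,H-r\}.$$
For $h\in\mathcal H$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^{h+r}$, the last possibly shorter. Call $B_h(t)$ the block containing $t$, and let $\tilde m_t(a)$ be the geometric mean of $m_{B_h(t)}(a)$ over $h\in\mathcal H$.

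At a visit $t$ to $I$ preceded by $n$ others, let $m_t(a)$ be the geometric mean of $v_h(a)/2^h$ over $h=0,\dots,H_n$, with $m_t(a)=\varepsilon_0$ if $n=0$. Then $p_t$ is proportional to $m_t$ on $A(I)$. All the weights just introduced lie in $[\varepsilon,1+\bar u]$.

**Lemma 2** *For $T$ large, every sequence of paths, and every $a\in A(I)$,*
$$\sum_{t\le T:\ I\text{ visited}}\big|\ln m_t(a)-\ln\tilde m_t(a)\big|\le C\,T\,H^{-1/3}/\varepsilon .$$

**Proof.** Let $f(t)$ be the indicator that $I$ is visited at $t$, and let $f_a(t)$ be $u_t$ times the indicator that $a$ is played. Extend both by zero to all positive integers. Let $E_j$ be the operator that averages a function over consecutive blocks of length $2^j$. For $h\in\mathcal H$, put
$$\Delta_h=|E_{h-r}f_a-E_{h+r}f_a|+\bar u\,|E_{h-r}f-E_{h+r}f| .$$

*Step 1: $\Delta_h$ is small for most $h$.* The functions $E_jf-E_{j+1}f$ are orthogonal in $\ell^2$. Each occurs in $E_{h-r}f-E_{h+r}f$ for at most $2r$ values of $h$. Hence
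$$\sum_{h\in\mathcal H}\|E_{h-r}f-E_{h+r}f\|_2^2\le2r\|f\|_2^2\le 2rT,$$
and similarly for $f_a$, with a factor $\bar u^2$. These functions vanish beyond $2T$, and $|\mathcal H|\ge H/2$. The Cauchy–Schwarz inequality gives
$$\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\|\Delta_h\|_1\le CT\sqrt{r/H}.\tag{2}$$

*Step 2: one horizon.* Fix $h\in\mathcal H$ and a visit $t$ to $I$ preceded by at least $2^h$ others. Let $W_t$ be the interval of periods running from the $2^h$-th most recent of these visits to $t-1$. With $B=B_h(t)$, put
$$\alpha_{t,h}=2^{-h}\sum_{W_t}f_a,\qquad \beta_{t,h}=w_B(a)/N_B(I).$$
Suppose first that $W_t\subset B$. The function $g=f_a-\beta_{t,h}f$ is bounded by $\bar u$ in absolute value and sums to zero on $B$. So $E_{h+r}g=0$ and $|E_{h-r}g|\le\Delta_h$ on $B$. The interval $W_t$ consists of complete blocks of length $2^{h-r}$ and at most two shorter pieces. Therefore
$$|\alpha_{t,h}-\beta_{t,h}|=2^{-h}\Big|\sum_{W_t}g\Big|\le2^{-h}\sum_{W_t}\Delta_h+2\bar u\,2^{-r}.$$
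Each period belongs to $W_t$ for at most $2^h$ visits $t$. The inclusion $W_t\subset B$ fails for at most $2^h$ visits per block, hence for at most $2T/H$ visits in all. Summing over all visits preceded by at least $2^h$ others,
$$\sum_t|\alpha_{t,h}-\beta_{t,h}|\le\|\Delta_h\|_1+CT/H.\tag{3}$$

*Step 3: all horizons.* The logarithm is Lipschitz with constant $1/\varepsilon$ on $[\varepsilon,1+\bar u]$. So the visits preceded by $n<T/H$ others contribute at most $CT/(H\varepsilon)$ to the sum in the lemma.

For the remaining visits, $H-r\le H_n\le H$ and $0\le\varepsilon_n-\varepsilon\le Cr/H$. Replacing the range $0,\dots,H_n$ by $\mathcal H$, and $\varepsilon_n$ by $\varepsilon$, thus changes $\ln m_t(a)$ by at most $Cr/(H\varepsilon)$. What remains is the average of $\ln(\varepsilon+\alpha_{t,h})$ over $\mathcal H$, while $\ln\tilde m_t(a)$ is the average of $\ln(\varepsilon+\beta_{t,h})$. By (2) and (3), the whole sum is at most $CT\sqrt{r/H}/\varepsilon$. This proves the lemma, since $r=\lceil\log_2H\rceil$. **QED**

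The weights $\tilde m_t$ depend on future play. This causes no difficulty, because both lemmas hold for every sequence of paths.

**Theorem 2** *In a finite game with perfect recall and strictly positive payoffs, let a player use the g-CPR rule. There is a constant $C$, depending only on the game, such that the following hold almost surely, whatever the other players do.*

*(i) For every behavioral deviation $\varphi$ and all large $T$,*
$$R_T(\varphi)\le C\,T/\ln\ln T .$$

*(ii) For each of her information sets $I^*$ that is reached infinitely often, and every behavioral deviation that changes nothing before $I^*$, the same bound holds for the regret summed over the first $T$ visits to $I^*$.*

**Proof.** We begin with (ii), keeping the notation above. Put $\xi_t=\Lambda(p_t,z_t)$. By (a), $\xi_t=\Lambda(m_t,z_t)$.

When the weights lie in $[\varepsilon,1+\bar u]$, the function $\Lambda$ and its partial derivatives in the variables $\ln m(a)$ are bounded by $C\varepsilon^{-d}$. Moreover, $\Lambda(\cdot,z_t)$ involves only information sets visited at $t$. Lemma 2 therefore gives
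$$\sum_{t\le T}u_t\xi_t\le\sum_{t\le T}u_t\Lambda(\tilde m_t,z_t)+CT\varepsilon^{-d-1}H^{-1/3}.$$
The last term is $o(\varepsilon T)$, because $1/\varepsilon$ is of order $\ln H$. By (b), and then Lemma 1 applied to each block,
$$\sum_{t\le T}u_t\Lambda(\tilde m_t,z_t)\le\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\sum_{t\le T}u_t\Lambda(m_{B_h(t)},z_t)\le(1+K\varepsilon/\underline u)^d\sum_{t\le T}u_t .$$
Hence, for all large $T$ and every sequence of paths,
$$\sum_{t\le T}u_t\xi_t\le\sum_{t\le T}u_t+C\varepsilon_TT.\tag{4}$$

At the $t$-th visit to $I^*$, condition on all earlier periods, on $\omega_t$, and on the draws preceding $I^*$. The draws at $I^*$ and after are still independent with law $p_t$. A path $z$ through $I^*$ that is compatible with $\omega_t$ thus has conditional probability $\prod_jp_t(a_j)$. By (c), $u_t\xi_t$ and $u(\varphi(s_t),\omega_t)$ have the same conditional expectation.

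Their difference, set to zero if the $t$-th visit never occurs, is a martingale difference bounded by $C\varepsilon_t^{-d}$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely, for all large $T$,
$$\Big|\sum_{t\le T}\big[u_t\xi_t-u(\varphi(s_t),\omega_t)\big]\Big|\le T^{2/3}.$$
Together with (4), this proves (ii), as there are finitely many pairs $(I^*,\varphi)$.

For (i), return to the original periods. The first information set at which the player moves, if any, is determined by $\omega_t$. Periods in which she does not move contribute no regret. So $R_T(\varphi)$ is the sum, over her initial information sets, of the regrets on their visits. Statement (ii) applies to each one that is reached infinitely often, and the others contribute a bounded amount. Since $n\varepsilon_n$ increases with $n$, (i) follows. **QED**

Statement (ii) is normalized by the number of visits to $I^*$. It therefore restricts behavior even at information sets whose frequency tends to zero.

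**Corollary 1** *In a finite game with perfect recall and strictly positive payoffs, let all players use the g-CPR rule. Then the empirical distribution of the strategy profiles drawn converges almost surely to the set of EFCE. The empirical distribution of paths converges almost surely to the set of distributions induced by EFCE.*

**Proof.** Let $\mu_T$ be the empirical distribution of profiles. The chance moves of a period are independent of the past and of the current profile. By the strong law for bounded martingale differences, the expected gain of a deviation $\varphi$ under $\mu_T$ differs from $R_T(\varphi)/T$ by a term that tends to zero almost surely. By Theorem 2, no behavioral deviation is profitable at any limit point of $(\mu_T)$. Compactness gives the first statement. By the same strong law, the frequency of each path differs from its probability under $\mu_T$ by a vanishing term. This gives the second statement. **QED**

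## A Appendix

**Theorem 3** *Consider a finite perfect information game without chance moves, in which each player's payoffs are strictly positive and distinct across terminal nodes. If all players use the g-CPR rule, then at every node the probability of the subgame perfect action tends to 1 almost surely.*

**Proof.** At a visit preceded by $n$ others, each action has probability at least $\varepsilon_n/C$. Since $\sum_n\varepsilon_n=\infty$, the conditional Borel–Cantelli lemma shows, going down from the root, that every node is reached infinitely often.

As in LW, we argue by backward induction. Fix a node with subgame perfect action $a^*$, and assume the result at all later nodes. Since payoffs are distinct, there are constants $c'>c>0$ such that, eventually, the mover's conditional expected payoff is at least $c'$ after $a^*$ and at most $c$ after any other action. At the visit preceded by $n$ others, let $x_n$ be the probability of $a^*$, and let $q_h(a)=v_h(a)/\sum_bv_h(b)$.

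The geometric means over $h$ of the shares $q_h(a)$ sum to at most 1, by the arithmetic–geometric mean inequality. Hence
$$x_n\ge\Big(\prod_{h=0}^{H_n}q_h(a^*)\Big)^{1/(H_n+1)}.\tag{5}$$

Call $h$ *central* if $\sqrt{\log_2n}\le h\le\log_2n-1$. Consider the payoff credited to a given action, averaged over the last $2^h$ visits. By Azuma's inequality, it differs from the average of its conditional expectations by more than $\varepsilon_n$ with probability at most $2\exp(-2^h\varepsilon_n^2/(2\bar u^2))$. These bounds are summable over $n$ and central $h$. So, almost surely, no such discrepancy occurs for large $n$.

Fix $\delta\in(0,1)$. Suppose that $n$ is large and that $x_m\ge x$ for all $n/2\le m<n$, where $0<x\le1-\delta$. For central $h$,
$$2^{-h}v_h(a^*)\ge c'x,\qquad 2^{-h}\sum_{a\ne a^*}v_h(a)\le c(1-x)+2K\varepsilon_n .$$
It follows that
$$q_h(a^*)\ge\frac{c'x}{c'-\delta(c'-c)+2K\varepsilon_n}\ge(1+2\kappa)x,$$
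where $\kappa>0$ depends only on $\delta,c,c'$. The other values of $h$ form a fraction $O(1/\sqrt{\log n})$ of the total, and they satisfy $q_h(a^*)\ge\varepsilon_n/C$. They therefore reduce the bound in (5) by at most a factor $1-o(1)$. Thus $x_n\ge(1+\kappa)x$ beyond a threshold that does not depend on $x$.

Let $y_k>0$ be the minimum of $1-\delta$ and of the $x_m$ with $2^k\le m<2^{k+1}$. For large $k$, apply the preceding bound with $x=y_k$, successively for $n=2^{k+1},\dots,2^{k+2}-1$. This gives
$$y_{k+1}\ge\min\{1-\delta,(1+\kappa)y_k\}.$$
Hence $y_k=1-\delta$ eventually. Since $\delta$ is arbitrary, $x_n\to1$. **QED**
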